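# The Price of Robustness to Covariate Imbalance in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Yu show that the coverage probability of their covariate-adjusted empirical likelihood confidence set has zero gradient under local violations of covariate balance. This paper determines how far that robustness can be pushed and what it costs in expected length. We consider sharp designs with a fixed number of covariates and an undersmoothing bandwidth. The results are first-order asymptotic, and the lower bounds apply to all confidence sets that use only the observations within the bandwidth.

Let $R^2\in(0,1)$ be the share of variance removed by adjustment. No set that is as short under balance as the efficient adjusted interval can also have coverage with zero curvature. Coverage can, however, be made nominal under every imbalance, local or global. Averaged over confidence levels, the shortest such set has $(1+R^2)^{-1/2}$ times the unadjusted length under balance, against $(1-R^2)^{1/2}$ for the efficient interval. We find the price of cancelling finitely many derivatives as $R\to0$, and as $R\to1$ with their number growing.

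We then restrict the length under imbalance. Suppose that a set keeps at least nominal coverage and that its expected length never exceeds the unadjusted length by more than a fraction $\eta$. As $\eta\to0$, its largest proportional gain under balance is asymptotic to $\sqrt{2\eta}/z$ for every fixed $R$, where $z$ is the normal critical value. As $R\to0$, the attainable length curves are described by the risk curves of estimators of a normal mean.

## 1 Introduction

Covariates shorten confidence intervals in regression discontinuity (RD) designs because predetermined variables have the same mean on both sides of the cutoff. Their estimated jump is then pure noise, and the part of the estimation error that is correlated with it can be subtracted. Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT hereafter) do this by regression. Ma and Yu (2024, MY hereafter) do it with empirical likelihood (EL) weights.

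If balance fails, for instance because the covariates are mismeasured after treatment, the same subtraction creates bias. Theorem 7 of MY expands the coverage probability of the EL set under an imbalance of the order of the standard error. The expansion has zero gradient at balance, which MY interpret as a robustness property.

A zero gradient leaves room for serious undercoverage. Suppose that adjustment removes a share $R^2=1/4$ of the variance and that the imbalance equals two standard errors. A 5% balance test misses this about half of the time, and the limiting coverage of the nominal 95% set is 79%.

This paper asks whether more derivatives of the coverage function can be cancelled, and at what price. We work with sharp designs, a fixed number of covariates and an undersmoothing bandwidth. Theorem 1 reduces the problem, for all confidence sets that use only the data within the bandwidth, to a bivariate Gaussian experiment.

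Theorem 2 shows that MY's property is the last one that comes for free: zero curvature forces a strictly longer set. Complete robustness nevertheless preserves part of the gain. When lengths are averaged over confidence levels, efficient adjustment multiplies the effective sample size by
$$\frac{1}{1-R^2}=1+R^2+R^4+\cdots,$$
and the best set whose coverage does not depend on the imbalance multiplies it by exactly $1+R^2$.

Theorems 3 and 4 describe the intermediate orders. With weak covariates, zero curvature already costs nearly as much as complete robustness. With strong covariates and large $k$, cancelling $2k-1$ derivatives costs as much as guarding against a bias of $2\sqrt k$ adjusted standard errors.

A robust set pays for its gain by being longer when balance fails. Theorem 5 gives the sharp rate of exchange for sets that never undercover. A worst-case loss of a fraction $\eta$ in expected length buys a gain of $(1+o(1))\sqrt{2\eta}/z$ under balance as $\eta\to0$, and no more. The constant is the same for every fixed $R\in(0,1)$. Theorem 6 solves the whole trade-off to leading order as $R\to0$, where confidence sets adapt to imbalance exactly as well as point estimators do. Theorem 7 gives feasible sets with uniformly nominal coverage under local and global imbalance, for errors with four moments.

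**Related literature.** That valid intervals can be shortened at favored parameter values is due to Pratt (1961, 1963). In the Gaussian experiment, the interval in Theorem 2(b) is not new. It is Pratt's interval with an independent statistic in the role of the prior, as in Hoff and Yu (2019). Pratt (1961) also gives the limit of 15% on the gain at the 95% level. Armstrong and Kolesár (2018, 2021) extend such bounds to convex parameter spaces and misspecified moments, and Freeman (2026) studies the local power of honest intervals.

Kabaila and Giri (2009) and Kabaila and Kong (2016) study the trade-off with worst-case length numerically. The admissibility theorems of Joshi (1966) and Kabaila, Giri and Leeb (2010) correspond to $\eta=0$. The analogous estimation problem is studied by Bickel (1983, 1984) and Armstrong, Kline and Sun (2025). Ma, Sasaki and Yu (2026) extend MY's weights to other estimands while maintaining balance.

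To our knowledge, the finite-order bounds, the $1+R^2$ identity, the sharp constant in Theorem 5 and the equivalence in Theorem 6 are new. The proof of Theorem 4 uses the restricted range of weighted polynomials (Mhaskar and Saff, 1985; Saff and Totik, 1997). We prove the two facts about it that we need.

**Organization.** Section 2 describes the design and the Gaussian reduction. Section 3 studies flat coverage, and Section 4 studies length under imbalance. Section 5 constructs feasible sets. Section 6 concludes. Proofs are in the Appendix.

**Notation.** $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density. For a significance level $\tau\in(0,1)$, let $z:=\Phi^{-1}(1-\tau/2)$ and $\bar z:=\Phi^{-1}(1-\tau)$. $\mathrm{Leb}$ is Lebesgue measure, and $a\sim b$ means $a/b\to1$.

## 2 Regression discontinuity designs with imbalanced covariates

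### 2.1 Setting

We observe i.i.d. copies of a score $X$ and of $B:=(Y,Z^\top)^\top$, where $Y$ is the outcome and $Z\in\mathbb R^d$ collects the covariates. Treatment is $\mathbb 1(X\ge0)$. Let $\mu=(\vartheta,\Delta^\top)^\top$ be the jump of $\mathrm E[B\mid X=x]$ at zero. Balance means $\Delta=0$. As in the contamination model of MY (Section 5.3), $\vartheta$ remains the parameter of interest when $\Delta\neq0$.

Let $\widehat\mu=(\widehat\vartheta,\widehat\Delta^\top)^\top$ be the unadjusted local polynomial (LP) estimator of order $p$, with kernel $K$ and bandwidth $h$.

**Assumption 1.**

(a) The density of $X$ is continuous at zero, with value $\varphi>0$.

(b) On each side of zero and near it, $\mathrm E[B\mid X=x]$ has a bounded derivative of order $p+1$, and $\mathrm E[\|B\|^4\mid X=x]$ is bounded. The one-sided limits $\Sigma_\pm$ of $\mathrm{Var}[B\mid X=x]$ exist and are positive definite.

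(c) $K$ is a bounded symmetric density supported on $[-1,1]$, $nh\to\infty$ and $nh^{2p+3}\to0$.

(d) The $(Z,Y)$ block of $\Sigma_++\Sigma_-$ is not zero.

Standard LP theory (see CCFT) gives
$$\sqrt{nh}\,(\widehat\mu-\mu)\to_d\mathrm N(0,\Omega),\qquad \Omega:=\omega_K(\Sigma_++\Sigma_-)/\varphi, \tag{1}$$
where $\omega_K$ is the integral of the squared one-sided equivalent kernel. Define $\gamma:=\Omega_{ZZ}^{-1}\Omega_{ZY}$ and
$$\mathrm{se}_n:=\sqrt{\frac{\Omega_{YY}}{nh}},\qquad R^2:=\frac{\gamma^\top\Omega_{ZZ}\gamma}{\Omega_{YY}},\qquad \sigma^2:=1-R^2,\qquad \delta:=\frac{\gamma^\top\Delta}{R\,\mathrm{se}_n}.$$
Then $0<R<1$, and $\delta$ is the standardized imbalance.

### 2.2 The Gaussian experiment

Put $\theta:=\vartheta/\mathrm{se}_n$. By (1), $\widehat\vartheta/\mathrm{se}_n$ and $\gamma^\top\widehat\Delta/(R\,\mathrm{se}_n)$ behave like
$$T=\theta+\xi,\qquad V=\delta+R\xi+\sigma\zeta, \tag{2}$$
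where $\xi$ and $\zeta$ are independent standard normal.

A *rule* is a measurable function $\psi:\mathbb R^2\to[0,1]$. It includes a candidate value $\theta'$ with probability $\psi(t,s)$, where $t=T-\theta'$ and $s=V-Rt$. At the true value, $t$ and $s$ are independent. The coverage probability and the expected length of the rule are
$$C_\psi(\delta)=\iint\psi(t,s)\,\phi(t)\,\phi_\sigma(s-\delta)\,dt\,ds,\qquad L_\psi(\delta)=\iint\psi(t,s)\,\phi(s+Rt-\delta)\,dt\,ds. \tag{3}$$

The unadjusted interval has length $2z$. The EL and CCFT sets both correspond to the interval $T-RV\pm z\sigma$, that is, to
$$\psi^{\mathsf{el}}(t,s):=\mathbb 1(|\sigma^2t-Rs|\le z\sigma).$$
Its length is $2z\sigma$ and its coverage is $\Phi(z-R\delta/\sigma)-\Phi(-z-R\delta/\sigma)$. Up to the normalization of $\delta$, this is the leading term in Theorem 7 of MY.

We call a rule

- *$k$-flat* if $C_\psi(\delta)=1-\tau+O(\delta^{2k})$ as $\delta\to0$;
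- *$\infty$-flat* if $C_\psi\equiv1-\tau$;
- *valid* if $C_\psi(\delta)\ge1-\tau$ for all $\delta$.

The rule $\psi^{\mathsf{el}}$ is 1-flat but not 2-flat.

Let $c(b)$ be the $1-\tau$ quantile of $|\mathrm N(b,1)|$, and let $I(b):=[b-c(b),b+c(b)]$. These are exactly the bounded intervals of standard normal probability $1-\tau$. For any measurable function $b(\cdot)$, the rule
$$\psi_b(t,s):=\mathbb 1\{t\in I(b(s))\}$$
is therefore $\infty$-flat.

### 2.3 Lower bounds in the sampling model

A confidence set $CS_n$ is *local* if it depends only on the scores, on the $B_i$ with $|X_i|\le h$, and on independent randomization. It may use any kernel, any divergence and any function of the covariates. In this subsection, $\Omega$ and $\mathrm{se}_n$ refer to the uniform kernel, which minimizes $\omega_K$.

Let $q$ minimize $\int_0^1q^2$ among polynomials of degree at most $p$ with $q(0)=1$. The minimum is $1/\omega_K$. Let $P_{n,\theta,\delta}$ be the law under which $X$ keeps its density and, for $\pm x>0$,
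$$B\mid X=x\ \text{ is }\ \mathrm N\big(\pm q(|x|/h)\,\Sigma_\pm(\Sigma_++\Sigma_-)^{-1}\mu,\ \Sigma_\pm\big).$$
Here $\vartheta=\theta\,\mathrm{se}_n$, and $\Delta$ is the multiple of $\Omega_{ZZ}\gamma$ with standardized imbalance $\delta$. The regression functions are polynomials of degree at most $p$, so there is no smoothing bias.

The sequence $CS_n$ is $k$-flat ($1\le k\le\infty$) if its coverage under $P_{n,\theta,\delta}$ has a limit that, for every $\theta$, is $k$-flat in $\delta$. It is valid if the lower limit of its coverage is at least $1-\tau$ for all $(\theta,\delta)$. Its asymptotic expected length is
$$\mathcal L(\delta):=\sup_{\theta\in\mathbb R,\ M>0}\ \limsup_{n\to\infty}\ \mathrm E_{n,\theta,\delta}\big[\mathrm{Leb}\big(CS_n\cap[\vartheta-M\mathrm{se}_n,\vartheta+M\mathrm{se}_n]\big)\big]\big/\mathrm{se}_n .$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $CS_n$ is local and $k$-flat (or valid). Then there is a $k$-flat (or valid) rule $\psi$ such that $L_\psi(\delta)\le\mathcal L(\delta)$ for all $\delta$. Conversely, if $\Sigma_\pm$ and $\varphi$ are known, every rule is matched under $P_{n,\theta,\delta}$ by local sets with limiting coverage $C_\psi$ and with $\mathcal L=L_\psi$.*

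Every lower bound below is therefore a lower bound for all local confidence sets, already in a Gaussian submodel with known variances.

## 3 The price of flat coverage

Let $\mathscr L_k$ be the infimum of $L_\psi(0)$ over $k$-flat rules, and let $\mathscr L_{\mathsf{val}}$ be the infimum over valid rules.

### 3.1 Complete robustness

**Theorem 2.** *Let $R,\tau\in(0,1)$.*

*(a) We have $2z\sigma=\mathscr L_1<\mathscr L_2\le\mathscr L_3\le\cdots$, and $\mathscr L_k\to\mathscr L_\infty<2z$. Up to null sets, $\psi^{\mathsf{el}}$ is the only rule with $C_\psi(0)\ge1-\tau$ and $L_\psi(0)=2z\sigma$.*

*(b) $\mathscr L_\infty$ is attained by $\psi_{b^*}$, where $b^*(s):=Rs/\sigma^2$. The resulting set is an interval that contains $T-RV$, and also $T$ if $\tau\le1/2$.*

*(c) Averaged over significance levels,*
$$\frac{\int_0^1\mathscr L_\infty\,d\tau}{\int_0^12z\,d\tau}=\frac1{\sqrt{1+R^2}}.$$

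**Remark 1.** By part (a), efficiency under balance determines the entire first-order coverage function of a rule. MY's zero gradient cannot be strengthened by changing the divergence or by any correction that preserves the asymptotic length.

**Remark 2.** Table 1 evaluates part (c). For moderate $R^2$, most of the gain survives complete robustness.

**Table 1.** Level-averaged length under balance, relative to the unadjusted interval.

| $R^2$ | 0.05 | 0.10 | 0.25 | 0.50 | $\to1$ |
|---|---|---|---|---|---|
| EL set | 0.975 | 0.949 | 0.866 | 0.707 | 0 |
| Best $\infty$-flat set | 0.976 | 0.953 | 0.894 | 0.816 | 0.707 |
| Share of the gain retained | 95% | 91% | 79% | 63% | 29% |

### 3.2 Weak covariates

**Theorem 3.** *Fix $\tau$ and a finite $k$. As $R\to0$,*
$$\mathscr L_\infty=2z\sigma\Big(1+\frac{z^2}{4}R^4+O(R^6)\Big),\qquad \mathscr L_\infty-\mathscr L_k=O(R^{4k}),\qquad \mathscr L_\infty-\mathscr L_{\mathsf{val}}=O(R^8).$$

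**Remark 3.** The proportional gain from adjustment is about $R^2/2$. Removing the curvature gives up $z^2R^4/4$ of it, which is $0.96R^4$ at the 95% level. Removing all remaining derivatives costs only a further $O(R^8)$, and allowing overcoverage saves only $O(R^8)$.

This regime is empirically relevant. Noack, Olma and Rothe (2026) reanalyze 56 published specifications and find no meaningful shortening from covariates in about half of them.

### 3.3 Strong covariates

**Theorem 4.** *Fix $\tau$. Let $R\to1$, and let $k\to\infty$ at any relative speed, or $k=\infty$. Then*
$$\mathscr L_k\sim2\int_0^{2\sqrt{k(1-R^2)}}\Phi(\bar z-s)\,ds .$$

**Remark 4.** In the experiment with $R=1$, the Neyman–Pearson lemma shows that $2\int_0^A\Phi(\bar z-s)\,ds$ is the least expected length at $\delta=0$ of a set that has nominal coverage for all $|\delta|\le A$. Thus $k$-flatness costs as much as protection against a bias of $2\sqrt k$ adjusted standard errors.

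If $k(1-R^2)\to0$, then $\mathscr L_k\sim4(1-\tau)\sigma\sqrt k$, so the length still vanishes. If $k(1-R^2)\to\infty$, the length tends to Pratt's (1961) bound $2\{(1-\tau)\bar z+\phi(\bar z)\}$. This is 85% of the unadjusted length when $\tau=0.05$.

## 4 Length under imbalance

For $\tau\le1/2$, the interval in Theorem 2(b) contains both point estimates, so its expected length is unbounded in $\delta$. We now cap that length. The largest gain under balance is then
$$\mathscr G(\eta):=\sup\Big\{2z-L_\psi(0):\ \psi\text{ is valid and }\sup_\delta L_\psi(\delta)\le2z(1+\eta)\Big\}.$$

### 4.1 The sharp rate of exchange

**Theorem 5.** *For every $R,\tau\in(0,1)$,*
$$\mathscr G(\eta)\sim2\sqrt{2\eta}\qquad\text{as }\eta\downarrow0 .$$
*The upper bound on $\mathscr G$ holds uniformly in $R$. It is asymptotically attained by $\infty$-flat rules $\psi_b$ with $b$ bounded and Lipschitz.*

**Remark 5.** The proportional gain $\sqrt{2\eta}/z$ is of larger order than the loss $\eta$. In the limit, a weak covariate is as useful as a perfect one. Attainment is not uniform in $R$, since $\mathscr G(\eta)\le2z(1-\sigma)$ for all $\eta$.

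The upper bound uses a prior on a lattice whose spacing matches the length of the usual interval. The construction makes the gain concentrate within one cell of that lattice.

### 4.2 Confidence sets adapt as well as estimators

For $V$ distributed as $\mathrm N(\delta,1)$, let
$$r_f(\delta):=\mathrm E\,(V-f(V)-\delta)^2$$
be the risk of the estimator $V-f(V)$ of $\delta$. In (2), the estimator $T-Rf(V)$ of $\theta$ has mean squared error $1+R^2(r_f(\delta)-1)$. Let
$$\mathscr B(\nu):=\inf\{r_f(0):\ \sup_\delta r_f(\delta)\le1+\nu\}$$
be the value of Bickel's (1983) problem.

**Theorem 6.** *Fix $\tau$ and let $R\to0$.*

*(a) For every bounded measurable $f$, the $\infty$-flat rule $\psi_{Rf}$ satisfies, uniformly in $\delta$,*
$$L_{\psi_{Rf}}(\delta)=2z+zR^2\,(r_f(\delta)-1)+O(R^3).$$

*(b) Let $\psi_R$ be valid rules along a sequence $R\to0$. Suppose that*
$$\bar r(\delta):=1+\limsup\,\frac{L_{\psi_R}(\delta)-2z}{zR^2}$$
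*is finite for every $\delta$. Then there is an $f$ with $r_f(\delta)\le\bar r(\delta)$ for all $\delta$.*

*(c) For every $\nu>0$, $\ \mathscr G(\nu R^2/2)\big/(zR^2)\to1-\mathscr B(\nu)$.*

**Remark 6.** To order $R^2$, the length in part (a) is $2z$ times the root mean squared error of $T-Rf(V)$. This holds although that error depends on the unknown $\delta$. Part (b) says that no valid set improves on all such curves.

For example, $f(v)=\max\{-1,\min\{v,1\}\}$ has $r_f(0)\approx0.15$ and $\sup r_f=2$. To leading order, the resulting set keeps 85% of the gain $R^2/2$ under balance and loses at most $R^2/2$ under any imbalance.

## 5 Feasible confidence sets

We return to an arbitrary law $P$ and kernel $K$ satisfying Assumption 1. Let $\mathcal P$ be the family of laws obtained from $P$ by adding to $B$, on each side of the cutoff, any vector of polynomials in $X$ of degree at most $p$. It contains every value of $\vartheta$ and every imbalance $\Delta\in\mathbb R^d$.

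Set aside $n_1=o(n)$ observations, with $n_1h\to\infty$. From them compute the usual consistent estimator $\widehat\Omega$ based on LP residuals, and from it $\widehat\gamma$, $\widehat R$ and $\widehat{\mathrm{se}}_n$. Compute $\widehat\mu$ from the other observations. For a candidate value $\vartheta'$, define
$$T_n(\vartheta'):=\frac{\widehat\vartheta-\vartheta'}{\widehat{\mathrm{se}}_n},\qquad S_n(\vartheta'):=\frac{\widehat\gamma^\top\widehat\Delta}{\widehat R\,\widehat{\mathrm{se}}_n}-\widehat R\,T_n(\vartheta'),$$
and
$$CS_n^b:=\Big\{\vartheta':\ T_n(\vartheta')\in I\big(b(S_n(\vartheta'),\widehat R)\big)\Big\}.$$

**Theorem 7.** *Suppose that Assumption 1 holds. Let $b(s,R)$ be continuous, and Lipschitz in $s$ uniformly over compact sets of $R\in(0,1)$.*

*(a) $\sup_{Q\in\mathcal P}\big|Q\big(\vartheta(Q)\in CS_n^b\big)-(1-\tau)\big|\to0$.*

*(b) Along any sequence in $\mathcal P$ for which $\sqrt{nh}\,\Delta$ converges, with limiting standardized imbalance $\delta$,*
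$$\lim_{M\to\infty}\lim_{n\to\infty}\mathrm E\big[\mathrm{Leb}\big(CS_n^b\cap[\vartheta-M\mathrm{se}_n,\vartheta+M\mathrm{se}_n]\big)\big]\big/\mathrm{se}_n=L_{\psi_{b(\cdot,R)}}(\delta).$$

**Remark 7.** The theorem covers $b^*$, the rules of Theorem 5, and the rules of Theorem 6 with Lipschitz $f$. With the uniform kernel, these sets attain the corresponding lower bounds. With another kernel, they give the same lengths relative to that kernel's standard error.

**Remark 8.** The split matters under global imbalance. Suppose that $d\ge2$ and that a fixed $\Delta\ne0$ is orthogonal to $\gamma$. With a full-sample $\widehat\gamma$, the term $\sqrt{nh}\,\widehat\gamma^\top\Delta$ need not vanish, and third moments could correlate it with $T_n$.

## 6 Conclusion and further discussion

At the efficient length, the first-order coverage of the EL set cannot be made flatter. At a greater length it can be made exactly flat. We have computed that length and obtained sharp asymptotics for the intermediate orders and for the trade-off with length under imbalance.

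The analysis has limits. It concerns the leading term of MY's expansion, and we do not claim that $CS_n^b$ has the second-order accuracy of their corrected set. It takes the bandwidth as given and does not cover fuzzy designs. For finite $k\ge2$, attainment of $\mathscr L_k$ is shown only in the Gaussian submodel with known variances. We have no closed form for $\mathscr G(\eta)$ when both $\eta$ and $R$ are fixed.

## Appendix: Proofs

### A.1 Preliminaries

Differentiating $\Phi(b+c)-\Phi(b-c)=1-\tau$ gives $c'(b)=\tanh(b\,c(b))$. Hence $c$ is even, strictly increasing in $|b|$, and 1-Lipschitz. It satisfies $z\le c(b)\le z+|b|$, all its derivatives grow at most polynomially, and
$$c(b)=z+\frac z2b^2+\Big(\frac z8-\frac{z^3}{12}\Big)b^4+O(b^6). \tag{4}$$

Let $S$ be $\mathrm N(0,\sigma^2)$ and independent of $\xi$. Put $U:=\xi-b^*(S)$ and
$$w(u):=1/\phi_\sigma(\sigma^2u)=\sqrt{2\pi}\,\sigma\exp(\sigma^2u^2/2).$$
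The identity $\phi(t)\phi_\sigma(s)=\phi(s+Rt)\,\phi_\sigma(\sigma^2t-Rs)$ gives
$$C_\psi(0)=\mathrm E[\psi(\xi,S)],\qquad L_\psi(0)=\mathrm E[\psi(\xi,S)\,w(U)]. \tag{5}$$

The function $C_\psi$ is analytic. Its $j$-th derivative at zero is $\sigma^{-j}\mathrm E[\psi\,\mathrm{He}_j(S/\sigma)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Therefore $\psi$ is $k$-flat if and only if
$$\mathrm E[\psi\,\lambda(S)]=(1-\tau)\,\mathrm E[\lambda(S)]\quad\text{for all polynomials $\lambda$ of degree at most }2k-1. \tag{6}$$
By completeness of the normal location family, $\psi$ is $\infty$-flat if and only if $\int\psi(t,s)\phi(t)\,dt=1-\tau$ for almost all $s$.

The set of rules is sequentially compact in the weak* topology of $L^\infty$. The values and derivatives of $C_\psi$ are weak* continuous in $\psi$. Each $L_\psi(\delta)$ is lower semicontinuous, being a supremum of integrals over bounded sets. All the infima $\mathscr L_k$ are thus attained.

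### A.2 Proof of Theorem 1

*Step 1: Gaussian approximation.* Given the scores, the data in the window follow a Gaussian linear model. Its information about $\sqrt{nh}\,\mu$ converges in probability to $\varphi(\int_0^1q^2)(\Sigma_++\Sigma_-)^{-1}=\Omega^{-1}$.

Let $v_0:=(\gamma^\top\Omega_{ZZ}\gamma)^{1/2}$ and define
$$J:=\begin{pmatrix}\Omega_{YY}^{1/2}&0\\0&\Omega_{ZZ}\gamma/v_0\end{pmatrix},\qquad G:=\begin{pmatrix}\Omega_{YY}^{-1/2}&0\\0&\gamma/v_0\end{pmatrix},\qquad \Gamma:=\begin{pmatrix}1&R\\R&1\end{pmatrix}.$$
Then $\sqrt{nh}\,\mu=J(\theta,\delta)^\top$, $\Omega G=J\Gamma$ and $J^\top G=\mathrm I_2$. Hence $J^\top\Omega^{-1}J=\Gamma^{-1}$.

Given the scores, the generalized least squares estimator of $(\theta,\delta)$ is therefore sufficient, Gaussian and unbiased, with covariance tending in probability to $\Gamma$. Its conditional law approaches that of (2) in total variation, uniformly in $(\theta,\delta)$. Applying a rule to this estimator, with one uniform variable for randomization, proves the converse statement.

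*Step 2: a limiting procedure.* Take the conditional probability of $\{\theta'\mathrm{se}_n\in CS_n\}$ given the scores and the value $(t,v)$ of the estimator. Average it over the law of the scores, and call the result $\psi_n(\theta',t,v)$. By sufficiency it does not depend on the parameters. By Step 1,
$$P_{n,\theta,\delta}(\theta'\mathrm{se}_n\in CS_n)-\mathrm E_{\theta,\delta}\,\psi_n(\theta',T,V)\to0$$
uniformly in $(\theta',\theta,\delta)$.

Let $\psi_\infty$ be a weak* subsequential limit of $\psi_n$, and put $\beta(\theta';\theta,\delta):=\mathrm E_{\theta,\delta}\,\psi_\infty(\theta',T,V)$. Integrating over bounded sets of $\theta'$ gives
$$\int\beta(\theta';\theta,\delta)\,d\theta'\le\mathcal L(\delta).$$

Now set $\theta'=\theta$ and integrate over bounded sets of $\theta$. For almost all $\theta$ and all rational $\delta$, $\beta(\theta;\theta,\delta)$ equals the limiting coverage. In the valid case, Fatou's lemma shows that it is at least $1-\tau$. These coverage functions are uniformly Lipschitz in $\delta$, so the conclusion extends to all $\delta$.

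*Step 3: averaging.* Define
$$\bar\psi_M(t,v):=\frac1{2M}\int_{-M}^M\psi_\infty(\theta',t+\theta',v)\,d\theta'.$$
Its coverage $\mathrm E_{0,\delta}\bar\psi_M(T,V)$ is the average of $\beta(\theta';\theta',\delta)$ over $|\theta'|\le M$. It therefore inherits $k$-flatness or validity. For $A>0$, Fubini's theorem gives
$$\int_{-A}^A\mathrm E_{u,\delta}\bar\psi_M(T,V)\,du=\frac1{2M}\int_{-M}^M\int_{-A}^A\beta(\theta';\theta'+u,\delta)\,du\,d\theta'\le\Big(1+\frac AM\Big)\mathcal L(\delta).$$
Let $\bar\psi$ be a weak* subsequential limit as $M\to\infty$, and then let $A\to\infty$. The rule $\psi(t,s):=\bar\psi(t,s+Rt)$ has the required properties. ∎

### A.3 Proof of Theorem 2

*(b)* Apply the Neyman–Pearson lemma to (5) conditionally on $S$. Among $\infty$-flat rules, the unique minimizer accepts when $|\xi-b^*(S)|\le c(b^*(S))$.

With $s=V-Rt$, this condition reads
$$|t-RV|\le\sigma^2c\big(R(V-Rt)/\sigma^2\big).$$
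The right side is positive and $R^2$-Lipschitz in $t$. The solutions thus form an interval containing $t=RV$. If $\tau\le1/2$, then $c(b)\ge|b|$, so $t=0$ is also a solution.

*(a)* Apply the Neyman–Pearson lemma to (5) unconditionally. The unique minimizer subject to $C_\psi(0)\ge1-\tau$ accepts when $|U|\le z/\sigma$, which is $\psi^{\mathsf{el}}$. Its coverage has second derivative $-2z\phi(z)R^2/\sigma^2\neq0$ at zero. Since $\mathscr L_2$ is attained, $\mathscr L_2>\mathscr L_1$.

A weak* limit of minimizers for $k\to\infty$ is $k$-flat for every $k$. By analyticity it is $\infty$-flat, so $\mathscr L_k\to\mathscr L_\infty$. The unadjusted rule is $\infty$-flat and differs from the unique minimizer in (b), so $\mathscr L_\infty<2z$.

*(c)* If $\tau$ is uniform on $(0,1)$, then $c(b)$ is distributed as $|\xi'-b|$ with $\xi'$ standard normal. Take $\xi'$ and $V$ independent standard normal, and write $b_t:=R(V-Rt)/\sigma^2$. Then
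$$\int_0^1\mathscr L_\infty\,d\tau=\mathrm E\,\mathrm{Leb}\{t:\ |t-b_t|\le|\xi'-b_t|\}.$$
The difference of squares factors as
$$(t-b_t)^2-(\xi'-b_t)^2=\sigma^{-2}(t-\xi')\big\{(1+R^2)t+\sigma^2\xi'-2RV\big\}.$$
Its two roots in $t$ are $2|\xi'-RV|/(1+R^2)$ apart. The expectation of this distance is $2\,\mathrm E|\xi'|/\sqrt{1+R^2}$. Finally, $\int_0^12z\,d\tau=2\,\mathrm E|\xi'|$. ∎

### A.4 Proof of Theorem 3

*The expansion.* In (3) with $\psi=\psi_{b^*}$, substitute $s=\sigma^2x$ and $t=Rx+u$. This gives
$$\mathscr L_\infty=\sigma^2\int\int_{-c(Rx)}^{c(Rx)}\phi(x+Ru)\,du\,dx .$$
On the domain of integration, $|x+Ru|\ge\sigma^2|x|-Rz$. The derivatives of $c$ grow polynomially, so we may expand in $R$ under the integral. The double integral is even in $R$. With $c=c(Rx)$, it equals
$$\int\Big\{2c\,\phi(x)+\frac{R^2c^3}{3}\phi''(x)+\frac{R^4c^5}{60}\phi^{(4)}(x)\Big\}dx+O(R^6).$$
By (4), this is $2z\{1+R^2/2+3R^4/8+z^2R^4/4\}+O(R^6)$. Since $1/\sigma=1+R^2/2+3R^4/8+O(R^6)$, the first claim follows.

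*A duality gap.* Write $b=b^*(S)$, which is $\mathrm N(0,R^2/\sigma^2)$. Put $\lambda^*(b):=w(c(b))$, so that $\psi_{b^*}=\mathbb 1\{w(U)\le\lambda^*(b)\}$.

Suppose that $\psi$ and a function $\lambda$ satisfy $\mathrm E[\psi\lambda(b)]\ge(1-\tau)\mathrm E[\lambda(b)]$. The right side equals $\mathrm E[\psi_{b^*}\lambda(b)]$, so by (5)
$$L_\psi(0)-\mathscr L_\infty\ge\mathrm E\big[(\psi-\psi_{b^*})(w(U)-\lambda(b))\big].$$
The integrand is negative only when $w(U)$ lies between $\lambda(b)$ and $\lambda^*(b)$. In that case it is at least $-|\lambda(b)-\lambda^*(b)|$.

Given $b$, the density of $U$ is bounded. Also $c(b)\ge z$, and $w'$ is bounded away from zero on $[z/2,\infty)$. Hence $\Pr[\,|w(U)-\lambda^*(b)|\le x\mid b\,]\le Mx$ for all $x>0$, with $M$ independent of $b$ and of $R\le1/2$. It follows that
$$L_\psi(0)\ge\mathscr L_\infty-M\,\mathrm E\big[(\lambda(b)-\lambda^*(b))^2\big]. \tag{7}$$

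*The choice of $\lambda$.* The function $\lambda^*$ is even, and each of its derivatives is $O(\exp(b^2))$ uniformly in $R\le1/2$.

For a $k$-flat rule, (6) allows $\lambda$ to be the Taylor polynomial of $\lambda^*$ of degree $2k-2$. The error is $O(b^{2k}\exp(b^2))$, so the last term in (7) is $O(R^{4k})$.

For a valid rule, take $\lambda(b):=w(z)\cosh(\sigma zb)$. This choice is allowed because $C_\psi(\pm zR\sigma)\ge1-\tau$. By (4), $\lambda-\lambda^*=O(b^4\exp(b^2))$, so the last term in (7) is $O(R^8)$. Both $\mathscr L_k$ and $\mathscr L_{\mathsf{val}}$ are at most $\mathscr L_\infty$, which completes the proof. ∎

### A.5 Proof of Theorem 4

Let $\mathcal H_k$ be the space of functions $\lambda(y)\exp(-2ky^2)$, where $\lambda$ is a polynomial of degree at most $2k-1$. In the variable $x=2\sqrt k\,y$, it is spanned by the orthonormal Hermite functions $\chi_0,\dots,\chi_{2k-1}$. We use three classical properties:

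- $|\chi_j|\le1$;
- $(x^2-d^2/dx^2)\chi_j=(2j+1)\chi_j$;
- Mehler's formula, $\sum_jr^j\chi_j(x)^2=\{\pi(1-r^2)\}^{-1/2}\exp\{-x^2(1-r)/(1+r)\}$ for $0<r<1$.

**Lemma 1.** *(i) For each $\beta>1$ there are $\varepsilon_k\to0$ such that*
$$\int_{|y|>\beta}|F|\le\varepsilon_k\int_{|y|\le\beta}|F|\qquad\text{for all }F\in\mathcal H_k .$$
*(ii) If $g\in C_c^\infty(-1,1)$, its orthogonal projection $g_k$ on $\mathcal H_k$ converges to $g$ in $L^1(\mathbb R)$.*

*Proof.* (i) Work in the variable $x$, and put $\kappa(x):=\sum_{j<2k}\chi_j(x)^2\le2k$. Then $|F|\le\sqrt\kappa\,\|F\|_2$. Together with $\|F\|_2^2\le\|F\|_\infty\|F\|_1$, this gives $\|F\|_2\le\sqrt{2k}\,\|F\|_1$.

By Mehler's formula,
$$\kappa(x)\le r^{-2k}(1-r^2)^{-1/2}\exp\{-x^2(1-r)/(1+r)\}.$$
Choose $r$ so close to one that $\log(1/r)<2\beta^2(1-r)/(1+r)$. Then the integral of $\sqrt\kappa$ over $|x|>2\beta\sqrt k$ is exponentially small in $k$. This proves (i).

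(ii) The operator $H:=y^2-(4k)^{-2}d^2/dy^2$ has eigenvalues $(2j+1)/(4k)$. They exceed one on the orthogonal complement of $\mathcal H_k$. Hence, for each fixed $m$,
$$\|g-g_k\|_2\le\|H^mg\|_2\to\|y^{2m}g\|_2\qquad\text{as }k\to\infty.$$
Letting $m\to\infty$ gives convergence in $L^2$, and hence in $L^1[-2,2]$. Part (i) controls the tails. ∎

Put $A:=2\sigma\sqrt k$ and $a(y):=\int\psi(t,Ay)\phi(t)\,dt$. By (6), $\psi$ is $k$-flat if and only if $\int(a-1+\tau)F=0$ for all $F\in\mathcal H_k$. Moreover,
$$L_\psi(0)/A=\iint\psi(t,Ay)\,\phi(Ay+Rt)\,dt\,dy .$$
By passing to subsequences, we may assume that $A\to A_0\in[0,\infty]$. Suppose first that $A_0<\infty$. We must show that $\mathscr L_k/A\to\int_{-1}^1\Phi(\bar z-A_0|y|)\,dy$.

*Lower bound.* Let $\psi_0(t,y)$ be a weak* subsequential limit of the minimizers, written in the variables $(t,y)$. By Lemma 1(ii), $\int\psi_0(t,y)\phi(t)\,dt=1-\tau$ for almost all $|y|<1$. The Neyman–Pearson lemma then gives
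$$\int\psi_0(t,y)\,\phi(A_0y+t)\,dt\ge\Phi(\bar z-A_0|y|).$$
Since $\phi(Ay+Rt)\to\phi(A_0y+t)$ in $L^1(\mathbb R\times(-1,1))$, the lower bound follows.

*Upper bound.* Fix $\beta>1$. Regard $\mathcal H_k$ as a subspace of $L^1[-\beta,\beta]$. By Lemma 1(i), the functional $F\mapsto(1-\tau)\int_{|y|>\beta}F$ has norm at most $\varepsilon_k$. By the Hahn–Banach theorem, it is represented by a function $g$ on $[-\beta,\beta]$ with $|g|\le\varepsilon_k$.

For large $k$, the rule
$$\psi(t,Ay):=\mathbb 1(|y|\le\beta)\,\mathbb 1\big\{t\operatorname{sign}(y)\ge-\Phi^{-1}(1-\tau+g(y))\big\}$$
is well defined and exactly $k$-flat. It has $L_\psi(0)/A\to\int_{-\beta}^\beta\Phi(\bar z-A_0|y|)\,dy$. Now let $\beta\downarrow1$.

*The case $A_0=\infty$.* For any finite $A_1$, monotonicity gives $\mathscr L_k\ge\mathscr L_{k'}$ with $k':=\lfloor A_1^2/(4\sigma^2)\rfloor$. By the first case, $\mathscr L_{k'}\to2\int_0^{A_1}\Phi(\bar z-s)\,ds$. In the other direction, the rule $\mathbb 1\{t\operatorname{sign}(s)\ge-\bar z\}$ is $\infty$-flat and has length $(2/R)\int_0^\infty\Phi(R\bar z-s)\,ds$. Letting $A_1\to\infty$ completes the proof. ∎

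### A.6 Proof of Theorem 5

For a smooth function $m$, let $F(b):=\int_{I(b)}m(t)\,dt$. Write $m_\pm$ and $m'_\pm$ for the values of $m$ and $m'$ at $b\pm c(b)$. Then
$$F'(0)=m(z)-m(-z),\qquad F''(b)=c''(m_++m_-)+(1+c')^2m_+'-(1-c')^2m_-', \tag{8}$$
where $c'(0)=0$ and $c''(0)=z$.

*Upper bound, Step 1: removing $R$.* Let $\psi$ be valid with $\sup_\delta L_\psi(\delta)\le2z(1+\eta)$. Put $\widetilde\psi(t,s):=\mathrm E\,\psi(t,Rs+\sigma\zeta)$. By (3), for all $s$ and $x$,
$$\int\widetilde\psi(t,s)\phi(t)\,dt=C_\psi(Rs)\ge1-\tau,\qquad \iint\widetilde\psi(t,s)\,\phi(s+t-x)\,dt\,ds=L_\psi(Rx).$$

*Step 2: a lattice prior.* For $\varepsilon\ge0$ and $j\in\mathbb Z$, let
$$\pi_j:=\exp(-2z\varepsilon|j|),\qquad m_\varepsilon(y):=\sum_j\pi_j\,\phi(y-2zj).$$
For $\varepsilon>0$, the total mass is $\Pi:=\sum_j\pi_j=\coth(z\varepsilon)$.

For each $s$, the ratio $m_\varepsilon(s+t)/\phi(t)$ is a positive combination of exponentials in $t$. It is strictly convex and tends to infinity in both directions, so its sublevel sets are bounded intervals. The Neyman–Pearson lemma gives
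$$\sum_j\pi_jL_\psi(2Rzj)\ge\int\min_bF_s(b)\,ds,\qquad F_s(b):=\int_{I(b)}m_\varepsilon(s+t)\,dt. \tag{9}$$

*Step 3: locating the minimum.* The function $m_0$ is smooth, positive and $2z$-periodic, and it integrates to one over each period. We have
$$\big|\exp\{\varepsilon(|s|-2z|j|)\}-1\big|\le\varepsilon|s-2zj|\exp(|s-2zj|)\qquad\text{for }\varepsilon\le1.$$
Therefore $\exp(\varepsilon|s|)\,m_\varepsilon(s+t)=m_0(s+t)+O(\varepsilon)$, and the same holds for first derivatives. Both approximations are uniform over all $s$ and bounded $t$.

Fix a small $b_0>0$. One endpoint of $I(b)$ always stays in a fixed bounded set. Hence, if $|b|\ge b_0$, the interval $I(b)$ contains a subinterval of length $2c(b_0)>2z$ that lies in a fixed bounded set. The integral of $m_0(s+\cdot)$ over this subinterval is at least $1+2(c(b_0)-z)\min m_0$, while its integral over $I(0)$ is one. For small $\varepsilon$, it follows that $F_s(b)>F_s(0)$ for all $s$ and all $|b|\ge b_0$.

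If $|b|\le b_0$, then (8) and the periodicity of $m_0$ give
$$F_s''(b)=2z\,m_\varepsilon(s+z)\,\{1+O(b_0+\varepsilon)\}.$$
Adjacent weights $\pi_j$ differ by a factor $\exp(\pm2z\varepsilon)$, so
$$|F_s'(0)|\le\{\exp(2z\varepsilon)-1\}\,m_\varepsilon(s+z).$$
Minimize the resulting quadratic lower bound and let $b_0$ be arbitrarily small. Uniformly in $s$, as $\varepsilon\to0$,
$$\min_bF_s(b)\ge F_s(0)-(1+o(1))\,z\varepsilon^2\,m_\varepsilon(s+z).$$

*Step 4: conclusion.* We have $\int F_s(0)\,ds=2z\Pi$ and $\int m_\varepsilon=\Pi$. Hence (9) implies
$$L_\psi(0)+(\Pi-1)\,2z(1+\eta)\ge2z\Pi-(1+o(1))\,z\varepsilon^2\Pi .$$
Thus $2z-L_\psi(0)\le\{2z\eta+(1+o(1))z\varepsilon^2\}\coth(z\varepsilon)$. The choice $\varepsilon=\sqrt{2\eta}$ gives the bound $(2+o(1))\sqrt{2\eta}$. The $o(1)$ term does not depend on $R$.

*Construction.* Fix $\iota\in(0,1)$. Choose a probability density $\kappa$ whose Fourier transform $\widehat\kappa$ is smooth and compactly supported, and such that $\int_{-Rz}^{Rz}\kappa\ge1-\iota$. A suitably rescaled square of a real band-limited Schwartz function will do.

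Let $g$ be the real Schwartz function with Fourier transform $2\widehat\kappa(\omega)\exp(\omega^2/2)$. Then $g*\phi=2\kappa$ and $\int g=2$. The function
$$f(s):=-1+\int_{-\infty}^sg$$
is bounded and Lipschitz, with $f(\pm\infty)=\pm1$.

Apply (8) to $m(t)=\phi(x+Rt)$, and denote the resulting function by $F_x$. For bounded $b$, its third derivative is $O(\phi(x/2))$. Taylor's theorem gives, uniformly in $\delta$,
$$L_{\psi_{\varepsilon f}}(\delta)=\int F_{s-\delta}(\varepsilon f(s))\,ds=2z-\varepsilon D(\delta)+\varepsilon^2Q(\delta)+O(\varepsilon^3),$$
where
$$D(\delta)=(f*\phi)(\delta+Rz)-(f*\phi)(\delta-Rz)=2\int_{\delta-Rz}^{\delta+Rz}\kappa,\qquad Q(\delta)=\frac12\int f(s)^2F''_{s-\delta}(0)\,ds .$$

Since $\kappa$ is analytic and nonnegative, $D$ is continuous and strictly positive. Also $D(0)\ge2(1-\iota)$. The function $Q$ is bounded, and $Q(\delta)\to z$ as $|\delta|\to\infty$, because $f^2\to1$ and $\int F_x''(0)\,dx=2z$.

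Choose a compact set outside which $Q\le(1+\iota/2)z$. On that set, the term $-\varepsilon D$ dominates for small $\varepsilon$. Hence, for small $\varepsilon$,
$$\sup_\delta L_{\psi_{\varepsilon f}}(\delta)\le2z+(1+\iota)z\varepsilon^2,\qquad 2z-L_{\psi_{\varepsilon f}}(0)\ge2(1-\iota)\varepsilon-O(\varepsilon^2).$$
Take $\varepsilon=\{2\eta/(1+\iota)\}^{1/2}$. Let $\eta\to0$ and then $\iota\to0$. ∎

### A.7 Proof of Theorem 6

*(a)* For bounded $t$,
$$\phi(x+Rt)=\phi(x)+Rt\,\phi'(x)+\tfrac12R^2t^2\phi''(x)+O(R^3\phi(x/2)).$$
By (4), the integrals of $1$, $t$ and $t^2$ over $I(Rf)$ are respectively
$$2z+zR^2f^2+O(R^4),\qquad 2zRf+O(R^3),\qquad 2z^3/3+O(R^2).$$
Set $x=s-\delta$, integrate over $s$, and use $\int\phi''=0$. This gives
$$L_{\psi_{Rf}}(\delta)=2z+zR^2\,\mathrm E\big[f(V)^2-2(V-\delta)f(V)\big]+O(R^3).$$
The expectation equals $r_f(\delta)-1$.

*(b)* Let $\delta$ have a finitely supported prior $\Lambda$. Let $p(t\mid v)$ be the conditional density of $\xi$ given $V=v$ in (2). For a valid rule $\psi$,
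$$\int C_\psi\,d\Lambda=\mathrm E\int\psi(t,V-Rt)\,p(t\mid V)\,dt\ge1-\tau,\qquad \int L_\psi\,d\Lambda=\mathrm E\int\psi(t,V-Rt)\,dt .$$
Therefore
$$\phi(z)\int L_\psi\,d\Lambda\ge1-\tau-\mathrm E\int\big(p(t\mid V)-\phi(z)\big)_+\,dt. \tag{10}$$

Given $(V,\delta)$, the variable $\xi$ is $\mathrm N(R(V-\delta),\sigma^2)$. Center $p(\cdot\mid v)$ at its mean, which does not change (10). Since $\delta$ is bounded, uniformly in $(t,v)$,
$$p(t\mid v)=\phi(t)+\tfrac12R^2\big(\mathrm{Var}[\delta\mid V=v]-1\big)\phi''(t)+O(R^3).$$
Because $\phi'(\pm z)\ne0$, the inner integral in (10) equals $\int_{-z}^z(p-\phi(z))\,dt+O(R^4)$. Using $\int_{-z}^z\phi''=-2z\phi(z)$, we obtain
$$\int L_\psi\,d\Lambda\ge2z+zR^2\big(\mathrm E\,\mathrm{Var}[\delta\mid V]-1\big)-O(R^3).$$
Hence $\int\bar r\,d\Lambda\ge\mathrm E\,\mathrm{Var}[\delta\mid V]=\inf_f\int r_f\,d\Lambda$ for every such $\Lambda$.

Each map $f\mapsto r_f(\delta)$ is convex. By Fatou's lemma it is lower semicontinuous on $L^2(\mathrm N(0,1))$, hence weakly lower semicontinuous. The sublevel sets of $f\mapsto r_f(0)$ are weakly compact.

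For a finite set $E\ni0$, the vectors in $\mathbb R^E$ that dominate some $r_f|_E$ thus form a closed convex set. If $\bar r|_E$ were outside it, a separating hyperplane would give a prior violating the last inequality. So some $f$ has $r_f\le\bar r$ on $E$. The finite intersection property gives a single $f$ for all $\delta$.

*(c)* Applying (b) to nearly optimal rules shows that the upper limit is at most $1-\mathscr B(\nu)$.

For the lower limit, take $f$ with $\sup r_f\le1+\nu$. Let $f_1$ be its convolution with a smooth density supported on $[-\iota,\iota]$. Since $\mathrm E_\delta f(V)^2\le2r_f(\delta)+2$ is bounded, $f_1$ is bounded and Lipschitz. By convexity,
$$r_{f_1}(\delta)\le\sup_{|u|\le\iota}r_f(\delta-u).$$
The function $f_2:=(1-\iota)f_1$ then has $\sup r_{f_2}\le1+(1-\iota)\nu$. By (a), the rule $\psi_{Rf_2}$ satisfies the length constraint for small $R$. Since $r_f$ is continuous, $\limsup_{\iota\to0}r_{f_2}(0)\le r_f(0)$. Taking the infimum over $f$ completes the proof. ∎

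### A.8 Proof of Theorem 7

LP regression reproduces polynomials of degree at most $p$. Outside an event that depends only on the scores and has vanishing probability, $\widehat\mu-\mu$ and $\widehat\Omega$ therefore have the same joint law throughout $\mathcal P$. By the sample split, they are independent.

*(a)* Write $S_n(\vartheta)=S_n^0+\widehat\delta$, where $\widehat\delta:=\widehat\gamma^\top\Delta/(\widehat R\,\widehat{\mathrm{se}}_n)$. The term $\widehat\delta$ may be arbitrarily large, but it is a function of $\widehat\Omega$ alone.

The pair $(T_n(\vartheta),S_n^0)$ is linear in $\sqrt{nh}(\widehat\mu-\mu)$, with coefficients that are continuous in $\widehat\Omega$. By (1), its conditional law given $\widehat\Omega$ converges in probability, in the bounded Lipschitz metric, to the law of the independent pair $(\xi,S)$. The convergence is uniform over $\mathcal P$.

The coverage event is
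$$\alpha(S_n^0)\le\Phi(T_n(\vartheta))\le\alpha(S_n^0)+1-\tau,$$
where $\alpha(s):=\Phi(b-c(b))$ evaluated at $b=b(s+\widehat\delta,\widehat R)$. Given $\widehat\Omega$, the function $\alpha$ is fixed and takes values in $[0,\tau]$. With probability tending to one, its Lipschitz constant is bounded by a number that does not depend on $\widehat\delta$.

For any $\varepsilon>0$, the indicator of the event thus lies between two bounded functions with Lipschitz constants $O(1/\varepsilon)$. Since $\Phi(\xi)$ is uniform and independent of $S$, they can be chosen to have expectations within $2\varepsilon$ of $1-\tau$ under the limit law. Let $n\to\infty$ and then $\varepsilon\to0$.

*(b)* Fix $u\in\mathbb R$. At $\vartheta'=\vartheta+u\,\mathrm{se}_n$, the pair $(T_n(\vartheta'),S_n(\vartheta'))$ converges in distribution to $(\xi-u,\,V-R(\xi-u))$, and $\widehat R\to_pR$. The boundary of the limiting acceptance region consists of two continuous graphs and so has probability zero. Hence
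$$\Pr[\vartheta'\in CS_n^b]\to\mathrm E\,\psi_{b(\cdot,R)}\big(\xi-u,\,V-R(\xi-u)\big).$$
Integrate over $|u|\le M$ by dominated convergence, and let $M\to\infty$. By (3), the limit is $L_{\psi_{b(\cdot,R)}}(\delta)$. ∎
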